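# Ornstein–Uhlenbeck correlations and the Hessian independence of multivariable Newton-based extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which perturbations keep the convergence rate of Newton-based extremum seeking independent of the Hessian when the plant dynamics are not neglected. We treat Wiener–Hammerstein plants with at least two inputs, slow adaptation, and stationary ergodic probing signals with a symmetric Hessian demodulator. Rates are local decay rates of the average system. For quadratic maps we prove a dichotomy. If the signals have the low-order cross-correlations of Ornstein–Uhlenbeck (OU) processes with one common bandwidth, the Hessian cancels exactly for every plant satisfying a nonsingularity condition. Otherwise there are arbitrarily fast plants for which the equilibrium at the maximizer is lost or the rate has no positive lower bound over Hessians. All periodic and almost periodic perturbations are of the second kind. So is the sine of an OU process, for which we find the exact stability boundary under input delays. A bounded three-level signal is of the first kind. For independent channels with the usual demodulators, the cancellation extends to all strongly concave maps with bounded Hessian if and only if the perturbation is Gaussian.

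## 1. Introduction

Extremum seeking optimizes the steady-state output of an unknown plant by perturbing the input and correlating the perturbation with the response. Following Krstić and Wang (2000), its analysis usually separates three time scales: the plant is faster than the perturbation, which is faster than the adaptation.

Newton-based schemes also estimate the Hessian, in order to remove it from the convergence rate. Single-input designs are due to Moase, Manzie, and Brear (2010) and Nešić, Tan, Moase, and Manzie (2010), and the multivariable design to Ghaffari, Krstić, and Nešić (2012). Liu and Krstić (2014) gave the stochastic version, whose perturbations are sines of independent Ornstein–Uhlenbeck (OU) processes. Their theorem for dynamic plants concerns a reduced model, in which the plant is frozen at its equilibrium. Only the invariant distribution of the perturbation enters the average of that model, so the OU process appears there as one convenient choice among many.

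Several approaches avoid freezing the plant. Linear actuator and sensor dynamics are treated with sinusoidal perturbations in Ariyur and Krstić (2003). Fast schemes for such plants use partial knowledge of the linear blocks (Moase & Manzie, 2012; Palacios Roman, van Berkel, Heemels, & van Keulen, 2025). For known delays, predictors restore a Hessian-independent rate in the deterministic case (Oliveira, Krstić, & Tsubakino, 2017) and in the stochastic case (Silva, Pellanda, & Oliveira, 2025). For unknown delays, Jbara, Fridman, and Yang (2026) stabilize gradient schemes by slowing the perturbation. To our knowledge, it has not been asked which perturbations preserve Hessian independence when the dynamics are unknown and uncompensated.

In this paper we answer that question for Wiener–Hammerstein plants with at least two inputs, for stationary ergodic signals and symmetric Hessian demodulators. The adaptation is slow, but the plant and the perturbation may have comparable speeds. For quadratic maps, an equilibrium at the maximizer with a rate that is merely bounded below over all Hessians, for every sufficiently fast plant, already forces the cross-correlations of the OU process. Those correlations in turn cancel the Hessian exactly. Random perturbations therefore achieve something here that no periodic perturbation can, although the sine function used by Liu and Krstić destroys the property.

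The sufficiency calculation is related to the factorization of Gaussian cross-correlations in nonlinear system identification (Lee & Schetzen, 1965; Billings & Fakhouri, 1978). Our main contribution is the converse. It borrows from the theory of determinant preservers, begun by Frobenius (1897), the device of reading a rank from the degree of a determinant. For non-quadratic maps we use Gaussian integration by parts (Stein, 1981).

Section 2 formulates the algorithm and its average system. Section 3 analyzes the perturbation of Liu and Krstić under input delays. Section 4 characterizes the Hessian-independent schemes for quadratic maps, Section 5 treats non-quadratic maps, and Section 6 gives an example.

## 2. Newton algorithm for Wiener–Hammerstein plants

### 2.1. Plant and algorithm

Throughout, $n\ge2$. Consider the plant with input $\theta\in\mathbb R^n$ and output $y\in\mathbb R$ given by

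$$z(t)=\int G(dr)\,\theta(t-r),\qquad y(t)=\int F(dr)\,f(z(t-r)).\tag{1}$$

The actuator $G$ is an $n\times n$ matrix of finite signed measures on $[0,\infty)$, and the sensor $F$ is a scalar measure of the same kind. Their transfer functions are $\mathcal G(s)=\int e^{-sr}G(dr)$ and $\mathcal F(s)=\int e^{-sr}F(dr)$, normalized by $\mathcal G(0)=I$ and $\mathcal F(0)=1$. This covers stable proper rational dynamics and delays. None of $G,F,f$ is known to the designer.

**Assumption 2.1.** The map $f$ is $C^2$, and $-c_2I\le\nabla^2f\le-c_1I$ for some $c_1,c_2>0$.

The main case is the quadratic map

$$f(z)=f^*+\tfrac12(z-\theta^*)^TH(z-\theta^*),\qquad H=H^T<0.\tag{2}$$

A *scheme* consists of a perturbation $S(t)\in\mathbb R^n$, a gradient demodulator $M(t)\in\mathbb R^n$, and a symmetric Hessian demodulator $N(t)\in\mathbb R^{n\times n}$, defined for $t\in\mathbb R$. Inside expectations, an omitted time argument means time $0$.

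**Assumption 2.2.** The process $(S,M,N)$ is measurable, stationary, ergodic and of zero mean. We have $M(0),N(0)\in L^2$, the function $t\mapsto S(t)$ is continuous in $L^4$, and

$$\mathbb E[MS^T]=I,\qquad \tfrac12\mathbb E[N(c^TS)^2]=cc^T\quad(c\in\mathbb R^n).\tag{3}$$

Both assumptions are in force throughout. Condition (3) is the usual calibration for static maps. Periodic and almost periodic signals are included by choosing their phase uniformly, in which case expectations are time averages.

We call a scheme *standard* if the processes $S_1,\dots,S_n$ are independent and

$$M_i=\frac{S_i}{\mathbb ES_i^2},\qquad N_{ii}=\frac{2(S_i^2-\mathbb ES_i^2)}{\operatorname{Var}(S_i^2)},\qquad N_{ij}=M_iM_j\quad(i\ne j).\tag{4}$$

These demodulators satisfy (3). The scheme of Liu and Krstić (2014) is standard.

We use the algorithm in Section 4 of that paper, with all gains multiplied by a small parameter $\mu>0$. The input is $\theta=\hat\theta+S$, and

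$$\begin{aligned}
\dot{\hat\theta}&=-\mu K\Gamma\hat g,&\qquad \dot{\hat g}&=\mu h_1\big(M(y-\zeta)-\hat g\big),\\
\dot\Gamma&=\mu h_0(\Gamma-\Gamma\hat H\Gamma),&\dot{\hat H}&=\mu h_1\big(N(y-\zeta)-\hat H\big),\\
\dot\zeta&=\mu h_2(y-\zeta).
\end{aligned}\tag{5}$$

The gains $K=\operatorname{diag}(k_1,\dots,k_n)>0$ and $h_0,h_1,h_2>0$ are fixed. The probing is already running when adaptation starts, and $\hat\theta(t)=\hat\theta(0)$ for $t\le0$. Neither the plant nor the scheme depends on $\mu$.

### 2.2. Average system and stability analysis

Let $w(t)=\int G(dr)S(t-r)$. If $\hat\theta$ is held at $\vartheta$, the output is

$$y^\vartheta(t)=\int F(dr)\,f(\vartheta+w(t-r)).$$

Define

$$g(\vartheta)=\mathbb E[My^\vartheta],\qquad B(\vartheta)=\mathbb E[Ny^\vartheta],\qquad J(\vartheta)=\frac{\partial g}{\partial\vartheta}.$$

In the slow time $\mu t$, the average system is obtained from (5) by replacing $M(y-\zeta)$, $N(y-\zeta)$ and $y$ with $g(\hat\theta)$, $B(\hat\theta)$ and $\mathbb Ey^{\hat\theta}$. Its vector field is $C^1$ by dominated convergence.

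We call $\vartheta$ an *operating point* if $g(\vartheta)=0$ and $B(\vartheta)$ is invertible. The state $X=(\hat\theta,\hat g,\hat H,\Gamma,\zeta)$ of the average system then has the equilibrium $X^e=(\vartheta,0,B,B^{-1},\mathbb Ey^\vartheta)$. The Jacobian at $X^e$ is block triangular. Its eigenvalues are $-h_0,-h_1,-h_2$ and the $2n$ roots of

$$\det\big((s^2+h_1s)I+h_1KL\big)=0,\qquad L=B(\vartheta)^{-1}J(\vartheta).\tag{6}$$

We call $L$ the *Newton gain*. The *decay rate* is the negative of the largest real part of these roots. Each eigenvalue $\nu$ of $KL$ contributes the roots

$$s=-\tfrac{h_1}2\pm\sqrt{\tfrac{h_1^2}4-h_1\nu}.\tag{7}$$

If $\operatorname{Re}\nu\le0$, one of them has nonnegative real part. Hence a positive decay rate implies $\operatorname{tr}(KL)>0$.

For the quadratic map (2), expanding the square gives $J=A^TH$ and $B(\theta^*)=\mathcal B(H)$, where

$$A=\int F(dr)\,\mathbb E[w(-r)M^T],\qquad \mathcal B(H)=\frac12\int F(dr)\,\mathbb E\big[N\,w(-r)^THw(-r)\big].\tag{8}$$

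It also gives

$$g(\theta^*)=\frac12\int F(dr)\,\mathbb E\big[M\,w(-r)^THw(-r)\big].\tag{9}$$

We regard $\mathcal B$ as a linear map on all symmetric matrices. For a static plant, (3) gives $A=I$ and $\mathcal B(H)=H$, so $\mathcal B(H)^{-1}J=I$.

Appendix A shows that (5) follows its average system almost surely on bounded intervals of slow time. Together with the linearization, this gives the following result for the unreduced closed loop.

**Theorem 2.1.** *Let an operating point have decay rate $\gamma>0$, and let $0<\gamma'<\min(\gamma,h_0,h_1,h_2)$. There exist $r_0,c_0>0$ such that, for every initial condition with $|X(0)-X^e|<r_0$ and every $\Delta>0$, the solution of (1), (5) satisfies*

$$\lim_{\mu\to0}\ \inf\big\{t\ge0:\ |X(t/\mu)-X^e|>c_0|X(0)-X^e|e^{-\gamma't}+\Delta\big\}=\infty\quad\text{a.s.}$$

**Remark 2.1.** As in Liu and Krstić (2014), Hessian independence refers to the decay rate. The constants $r_0,c_0$, and the value of $\mu$ needed for a given accuracy, depend on the map and the plant. In particular, adaptation must be slow relative to any delay, which predictor designs do not require.

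## 3. Sine-of-OU perturbation under input delays

Consider the standard scheme with

$$S_i=a_i\sin\eta_i,\qquad \varepsilon_i\,d\eta_i=-\eta_i\,dt+\sqrt{\varepsilon_i}\,q_i\,dW_i,\tag{10}$$

where the $W_i$ are independent Wiener processes and the $\eta_i$ are stationary. Apply it to the map (2) with $z_i(t)=\theta_i(t-D_i)$, $D_i>0$, and $\mathcal F=1$.

The Gaussian variables $\eta_i(0)$ and $\eta_i(-D_i)$ have variance $v_i=q_i^2/2$ and correlation $x_i=e^{-D_i/\varepsilon_i}$. Therefore

$$\mathbb E[\sin\eta_i(0)\sin\eta_i(-D_i)]=e^{-v_i}\sinh(v_ix_i),$$

$$\operatorname{Cov}\big(\cos2\eta_i(0),\cos2\eta_i(-D_i)\big)=2e^{-4v_i}\sinh^2(2v_ix_i).$$

Dividing by the values at $x_i=1$, we find that $S_i$ and $S_i^2$ have autocorrelations $\rho_i$ and $\beta_i\rho_i^2$ at lag $D_i$, where

$$\rho_i=\frac{\sinh(v_ix_i)}{\sinh v_i},\qquad \beta_i=\frac{\cosh^2(v_ix_i)}{\cosh^2v_i}\in(0,1).\tag{11}$$

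Let $R=\operatorname{diag}(\rho_i)$, and let $H_\beta$ be $H$ with each diagonal entry $H_{ii}$ multiplied by $\beta_i$. Expression (9) vanishes by sign symmetry, and independence of the channels gives

$$g(\vartheta)=RH(\vartheta-\theta^*),\qquad \mathcal B(H)=RH_\beta R.$$

Thus $\theta^*$ is the only possible operating point, and it is one exactly when $H_\beta$ is invertible. In that case $L=R^{-1}H_\beta^{-1}H$.

The matrix $\Lambda=H_\beta-H$ is diagonal and positive definite. Put $C=-\Lambda^{-1/2}H\Lambda^{-1/2}>0$, so that $H_\beta=-\Lambda^{1/2}(C-I)\Lambda^{1/2}$. Since $K,R,\Lambda$ commute, $KL$ is similar to the symmetric matrix

$$(KR^{-1})^{1/2}\,(C-I)^{-1}C\,(KR^{-1})^{1/2}.$$

By Sylvester's law of inertia, the eigenvalues of $KL$ are real and have the same signs as those of $-H_\beta$. By (7), stability is equivalent to $H_\beta<0$.

Now suppose that all $\beta_i$ equal $\beta$ and that $H$ has condition number at most $\kappa$. After scaling, $-H=\kappa I-Y$ with $0\le Y\le(\kappa-1)I$. The Cauchy–Schwarz inequality gives $\operatorname{diag}(Y_{ii})\ge Y/n$, so

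$$-H_\beta=\beta\kappa I-Y+(1-\beta)\operatorname{diag}(Y_{ii})\ \ge\ \Big[\beta\kappa-\Big(1-\frac{1-\beta}n\Big)(\kappa-1)\Big]I.$$

The bound is attained on the vector $\mathbf 1=(1,\dots,1)^T$ when $Y=(\kappa-1)\mathbf1\mathbf1^T/n$. We have proved the following.

**Theorem 3.1.** *Consider the scheme (10), the map (2), and input delays $D_i>0$ with no other dynamics. For every choice of gains, the average system has an exponentially stable operating point if and only if $H_\beta<0$. If $H_\beta$ is invertible but not negative definite, the operating point is unstable.*

*When all $\beta_i=\beta$, stability holds for all Hessians of condition number at most $\kappa$ if and only if*

$$\kappa<\kappa^*=\frac{n-1+\beta}{(n-1)(1-\beta)}.\tag{12}$$

**Remark 3.1.** For common parameters $q,\varepsilon,D$,

$$\kappa^*\sim\frac{n}{n-1}\cdot\frac{\varepsilon}{q^2\tanh(q^2/2)\,D}\qquad(D\to0).$$

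Every positive delay therefore destabilizes the Newton algorithm for some Hessians. The average gradient algorithm $\dot\vartheta=KRH(\vartheta-\theta^*)$, with the same perturbation, is stable for all Hessians and all delays. This is consistent with Theorem 4.1 of Liu and Krstić (2014), which concerns the frozen plant.

## 4. Hessian-independent schemes for quadratic maps

### 4.1. Perturbation design

The instability in Section 3 arises because $S_i^2$ decorrelates faster than the square of the correlation of $S_i$. We look for signals without this mismatch.

A scheme is of *OU type*, with bandwidth $\lambda>0$, if for all $t,u\ge0$ and $c,c'\in\mathbb R^n$,

$$\mathbb E[M\,S(-t)^T]=e^{-\lambda t}I,\tag{13}$$

$$\mathbb E\big[M\,(c^TS(-t))(c'^TS(-u))\big]=0,\tag{14}$$

$$\mathbb E\big[N\,(c^TS(-t))(c'^TS(-u))\big]=e^{-\lambda(t+u)}(cc'^T+c'c^T).\tag{15}$$

To construct examples, take a standard scheme whose channels are reversible Markov processes, symmetric under a change of sign. Suppose that $S_i$ and $S_i^2-\mathbb ES_i^2$ are eigenfunctions of the transition semigroup, with eigenvalues $e^{-\lambda t}$ and $e^{-2\lambda t}$. Then (13) is immediate and (14) follows by symmetry. For $u\ge t$, the Markov property in reversed time gives

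$$\mathbb E[N_{ii}S_i(-t)S_i(-u)]=e^{-\lambda(u-t)}\,\mathbb E[N_{ii}S_i(-t)^2]=2e^{-\lambda(t+u)}.$$

The other entries of (15) follow from independence.

Gaussian OU processes with common correlation $e^{-\lambda|t|}$ satisfy these conditions. So does the bounded scheme

$$S_i=\frac{a_i}2(b_i+b_i'),\qquad M_i=\frac{b_i+b_i'}{a_i},\qquad N_{ii}=\frac{4b_ib_i'}{a_i^2},\qquad N_{ij}=M_iM_j\quad(i\ne j),\tag{16}$$

where the $b_i,b_i'$ are $2n$ independent stationary $\pm1$ signals, each changing sign at Poisson rate $\lambda/2$. Here $S_i$ is the Ehrenfest chain with two particles, and $S_i^2-\mathbb ES_i^2=a_i^2b_ib_i'/2$ decorrelates at rate $2\lambda$.

The jumps of $S$ in (16) can be removed. Keep $M,N$, and pass $S$ through any stable scalar filter whose transfer function equals $1$ at $s=\lambda$. This preserves (13)–(15), and hence (3). A filter of high relative degree gives a bounded perturbation with any prescribed number of bounded derivatives.

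For a scheme of OU type, substituting (13)–(15) into (8) and (9) gives

$$g(\theta^*)=0,\qquad J=\mathcal F(\lambda)\,\mathcal G(\lambda)^TH,\qquad \mathcal B(H)=\mathcal F(2\lambda)\,\mathcal G(\lambda)^TH\,\mathcal G(\lambda).$$

The plant distorts both estimates, but their common factor $\mathcal G(\lambda)^TH$ cancels:

$$L=\frac{\mathcal F(\lambda)}{\mathcal F(2\lambda)}\,\mathcal G(\lambda)^{-1}.\tag{17}$$

Suppose in addition that $G$ is diagonal and that $F$ and the $G_{ii}$ are probability measures. Then $0<\mathcal G_{ii}(\lambda)\le1$ and $0<\mathcal F(2\lambda)\le\mathcal F(\lambda)$, so $L$ is diagonal with entries at least $1$. The decay rate of the pair (7) is nondecreasing in $\nu>0$. This yields the following result.

**Theorem 4.1.** *Let the scheme be of OU type, and let the plant satisfy $\mathcal F(2\lambda)\det\mathcal G(\lambda)\ne0$. For every quadratic map (2), $\theta^*$ is an operating point with Newton gain (17). In particular, the spectrum of the linearized average system does not depend on $H$.*

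*If $G$ is diagonal and $F$ and the $G_{ii}$ are probability measures, the decay rate is at least its value for the static plant,*

$$\min_i\ \frac{h_1}2\Big(1-\operatorname{Re}\sqrt{1-4k_i/h_1}\Big)>0,$$

*and Theorem 2.1 applies.*

The second part covers any cascade of unknown first-order lags and delays in each input channel and in the sensor.

### 4.2. Necessity of OU correlations

We now show that no other schemes work, even if much less is required of them. Call a plant *$\delta$-fast* if

$$\mathcal F(s)=\frac1{1+\sigma s},\qquad \mathcal G(s)=\frac I{1+\tau_0s}+\sum_{k=1}^{\ell}C_k\Big(\frac1{1+\tau_ks}-\frac1{1+\tau_0s}\Big),$$

where $\ell$ is finite, $\sigma,\tau_0,\dots,\tau_\ell\in(0,\delta)$, and the matrices $C_k$ satisfy $\sum_k|C_k|<\delta$. These plants are finite dimensional, and all poles of their linear blocks lie to the left of $-1/\delta$. They are the kind of plant that one would ordinarily freeze.

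**Property (U).** There is $\delta>0$ with the following property. For each $\delta$-fast plant there is $\gamma>0$ such that, for every quadratic map (2), $\theta^*$ is an operating point with decay rate at least $\gamma$.

The number $\gamma$ may depend on the plant. Schemes of OU type have Property (U), because (17) tends to $I$ uniformly over $\delta$-fast plants as $\delta\to0$. We assume (U) and derive (13)–(15) in six steps.

**Step 1. Construct test plants.**

Let $\mathcal Z$ be the closed linear span in $L^4$ of the variables $S_i(-t)$, $t\ge0$. By Assumption 2.2, the shifts $T_rS_i(-t)=S_i(-t-r)$, $r\ge0$, extend to a strongly continuous semigroup of isometries of $\mathcal Z$. Put

$$S^\tau=\int_0^\infty\tau^{-1}e^{-t/\tau}S(-t)\,dt.$$

In $L^4$, we have $S^\tau\to S(0)$ as $\tau\to0$. By the mean ergodic theorem, $S^\tau\to0$ as $\tau\to\infty$.

Let $\mathcal Z_0$ consist of the finite sums $\xi=\sum_kc_k^TS^{\tau_k}$ with $\tau_k\in(0,\delta)$ and $\sum_kc_k=0$. This subspace is dense in $\mathcal Z$. To see this, let a continuous linear functional vanish on $\mathcal Z_0$, and let $\psi(t)$ be its value at $S_i(-t)$. The function $\psi$ is bounded and continuous. The function $s\int_0^\infty e^{-st}\psi(t)\,dt$ is analytic for $\operatorname{Re}s>0$ and constant for real $s>1/\delta$, so it is constant. Letting $s\downarrow0$ shows that the constant is zero. Hence $\psi=0$ for every $i$, and density follows from the Hahn–Banach theorem.

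Given $\xi\in\mathcal Z_0$ and a unit vector $v$, choose $C_k=\alpha vc_k^T$. For all sufficiently small $|\alpha|$ and all $\sigma,\tau_0\in(0,\delta)$, this defines a $\delta$-fast plant with

$$w(0)=S^{\tau_0}+\alpha v\xi.\tag{18}$$

Finally, $\int F(dr)\|w(-r)-S(0)\|_{L^4}\to0$ uniformly over $\delta$-fast plants as $\delta\to0$. By (3) and (8), $\mathcal B(I)\to I$ uniformly. Since (U) persists when $\delta$ is reduced, we may assume that $\mathcal B(I)>0$ for all $\delta$-fast plants.

**Step 2. Obtain a rank condition.**

Fix a $\delta$-fast plant and a unit vector $v$, and take $H=-(I+tvv^T)$ with $t\ge0$. Every root of (6) has modulus at least $\gamma$, and the product of the roots is $\det(h_1KL)$. Since $J=A^TH$,

$$\gamma^{2n}\,\big|\det\big(\mathcal B(I)+t\,\mathcal B(vv^T)\big)\big|\ \le\ \det(h_1K)\,|\det A|\,(1+t).$$

The matrix $\mathcal B(I)$ is positive definite and $\mathcal B(vv^T)$ is symmetric. The determinant on the left is therefore a polynomial in $t$ whose degree equals the rank of $\mathcal B(vv^T)$. That rank is consequently at most one.

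Define continuous quadratic maps on $\mathcal Z$ by

$$Q(\xi)=\tfrac12\mathbb E[N\xi^2],\qquad Q_\sigma(\xi)=\int_0^\infty\sigma^{-1}e^{-r/\sigma}Q(T_r\xi)\,dr.$$

For the plant (18), $\mathcal B(vv^T)=Q_\sigma(v^TS^{\tau_0}+\alpha\xi)$. Each $2\times2$ minor of this matrix is a polynomial in $\alpha$ that vanishes near zero. Its coefficient of $\alpha^4$ is the corresponding minor of $Q_\sigma(\xi)$, which must therefore vanish. By density, and then by letting $\sigma\to0$,

$$\operatorname{rank}Q_\sigma(\xi)\le1,\qquad\operatorname{rank}Q(\xi)\le1\qquad(\xi\in\mathcal Z,\ 0<\sigma<\delta).\tag{19}$$

**Step 3. Factor the Hessian estimate.**

Fix $\xi\in\mathcal Z$, and let $q_{ij}(c)$ be the entries of $Q(\xi+c^TS(0))$. By (3), $q_{ij}$ is a quadratic polynomial in $c$ with leading homogeneous part $c_ic_j$. By (19), $q_{ii}q_{jj}=q_{ij}^2$.

For $i\ne j$, the polynomials $q_{ii}$ and $q_{jj}$ are coprime, because the leading part of a common factor would divide both $c_i^2$ and $c_j^2$. By unique factorization, each is a constant multiple of a square. Thus $q_{ii}=(c_i+p_i)^2$ for some real $p_i$. It follows that $q_{ij}=(c_i+p_i)(c_j+p_j)$, the sign being fixed by the leading part.

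Setting $c=0$, and reading off the coefficient of $c_i$ in $q_{ii}$, we obtain

$$Q(\xi)=p(\xi)p(\xi)^T,\qquad p_i(\xi)=\tfrac12\mathbb E[N_{ii}S_i\,\xi].\tag{20}$$

The map $p:\mathcal Z\to\mathbb R^n$ is linear and continuous, and $p(c^TS(0))=c$ by (3).

**Step 4. Find the time dependence.**

By (20), $Q_\sigma(\xi)$ is an integral of the positive semidefinite matrices $p(T_r\xi)p(T_r\xi)^T$, which are continuous in $r$, against a positive weight. By (19), all the vectors $p(T_r\xi)$, $r\ge0$, lie in one subspace of dimension at most one.

Fix $r$. Taking $\xi=c^TS(0)$ shows that every nonzero $c$ is an eigenvector of the linear map $c\mapsto p(c^TS(-r))$. This map is therefore $\rho(r)I$ for a scalar $\rho(r)$.

Next let $p(\xi)=0$. Applying the same observation to $\xi+c^TS(0)$ shows that $p(T_r\xi)+\rho(r)c$ is parallel to $c$ for every $c\ne0$. Since $n\ge2$, we get $p(T_r\xi)=0$. Every element of $\mathcal Z$ is the sum of some $c^TS(0)$ and an element of $\ker p$, so

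$$p\circ T_r=\rho(r)\,p.$$

The function $\rho$ is continuous and bounded, with $\rho(0)=1$ and $\rho(r+r')=\rho(r)\rho(r')$. Hence $\rho(r)=e^{-\lambda r}$ for some $\lambda\ge0$. If $\lambda=0$, then $p(c^TS^\tau)=c$ for all $\tau$, contradicting $S^\tau\to0$. Thus $\lambda>0$, and polarization of (20) gives (15).

**Step 5. Identify the gradient correlation.**

Let $m(\xi)=\mathbb E[M\xi]$ and $d=m-p$. By (3), $d(c^TS(0))=0$. We show that $d=0$.

Fix $i\ne j$ and $\xi\in\mathcal Z_0$, and use the plant (18) with $v=e_j$ and small $\alpha$. As $\sigma,\tau_0\to0$, we have $A\to A_0$ and $\mathcal B(H)\to P^THP$, where

$$A_0=I+\alpha e_jm(\xi)^T,\qquad P=I+\alpha e_jp(\xi)^T.$$

Put $U=A_0P^{-1}$ and $V=KP^{-1}$. For $H=-\operatorname{diag}(x_1,\dots,x_n)<0$, the inequality $\operatorname{tr}(KL)>0$ gives in the limit

$$0\le\operatorname{tr}(H^{-1}U^THV)=\sum_{k,l}U_{kl}V_{kl}\,\frac{x_k}{x_l}.$$

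Take $x_j=t$, $x_i=1/t$ and all other $x_k=1$, and let $t\to\infty$. This yields $U_{ji}V_{ji}\ge0$. Since

$$U_{ji}=\alpha\,d_i(\xi)+O(\alpha^2),\qquad V_{ji}=-\alpha\,k_jp_i(\xi)+O(\alpha^2),$$

we obtain $d_i(\xi)p_i(\xi)\le0$. By density this holds on all of $\mathcal Z$. Replacing $\xi$ with $\xi+bS_i(0)$ gives

$$d_i(\xi)\big(p_i(\xi)+b\big)\le0\qquad\text{for all }b\in\mathbb R,$$

so $d_i(\xi)=0$. Thus $m=p$, and Step 4 gives (13).

**Step 6. Use the location of the equilibrium.**

Expression (9) vanishes for every $H<0$. By linearity it vanishes for $H=vv^T$. For the plant (18), its coefficient of $\alpha^2$ gives $\int F(dr)\,\mathbb E[M(T_r\xi)^2]=0$. Letting $\sigma\to0$ and using density, we get $\mathbb E[M\xi^2]=0$ on $\mathcal Z$. Polarization gives (14).

This completes the proof of our main result.

**Theorem 4.2.** *Let $n\ge2$, fix any gains in (5), and let the scheme satisfy Assumption 2.2 with symmetric $N$. Then Property (U) holds if and only if the scheme is of OU type.*

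If $S$ is periodic or almost periodic, there are times $t_k\to\infty$ with $S(-t_k)\to S(0)$ in $L^4$. Then $\mathbb E[MS(-t_k)^T]\to I$, which excludes (13). For the scheme (10), the correlation $\rho_i$ in (11) is asymptotic to $(v_i/\sinh v_i)e^{-D_i/\varepsilon_i}$ as $D_i\to\infty$. Since $v_i/\sinh v_i<1$, this also excludes (13).

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, let $S$ be periodic or almost periodic, or let the scheme be (10). For every $\delta>0$ there is a $\delta$-fast plant for which one of the following holds:*

1. *$\theta^*$ is not an operating point for some quadratic map;*
2. *the infimum of the decay rate over quadratic maps is at most zero.*

**Remark 4.1.** A Hessian-independent lower bound on the rate, for fast plants alone, thus forces the exact cancellation (17) for fast and slow plants alike. Moreover, all channels must share one bandwidth. Even Gaussian OU perturbations with the demodulators (4) fail (U) if their time constants differ.

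## 5. Hessian-independent schemes for non-quadratic maps

Conditions (13)–(15) involve only low-order moments, which is why bounded perturbations can satisfy them. We now ask when (17) holds exactly for all maps, at finite perturbation amplitude. We consider standard schemes of OU type, and plants with

$$\mathcal F(\lambda)\,\mathcal F(2\lambda)\det\mathcal G(\lambda)\ne0.\tag{21}$$

**Step 1. Gaussian perturbations suffice.**

If $S$ is Gaussian, (4) gives $N=MM^T-\mathbb E[MM^T]$. For a centered vector $Z$ that is jointly Gaussian with $M$, and a $C^2$ function $\phi$ with bounded second derivatives, Gaussian integration by parts gives

$$\mathbb E[M\phi(Z)]=\mathbb E[MZ^T]\,\mathbb E[\nabla\phi(Z)],\qquad \mathbb E[N\phi(Z)]=\mathbb E[MZ^T]\,\mathbb E[\nabla^2\phi(Z)]\,\mathbb E[ZM^T].$$

Take $Z=w(-r)$. Its law does not depend on $r$, and $\mathbb E[ZM^T]=e^{-\lambda r}\mathcal G(\lambda)$. With $\bar f(\vartheta)=\mathbb Ef(\vartheta+w)$, we obtain

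$$g=\mathcal F(\lambda)\,\mathcal G(\lambda)^T\nabla\bar f,\qquad B=\mathcal F(2\lambda)\,\mathcal G(\lambda)^T\,\nabla^2\bar f\,\mathcal G(\lambda).$$

The function $\bar f$ satisfies Assumption 2.1. Its maximizer is therefore the unique operating point, and the Newton gain there is (17). At the maximizer of $f$ we have $|\nabla\bar f|\le c_2\mathbb E|w|$, so the two maximizers are within $(c_2/c_1)\mathbb E|w|$ of each other.

**Step 2. Derive an identity from the cancellation.**

Conversely, suppose that (17) holds at every operating point, for every map and every plant satisfying (21). Consider a finite sum $\xi=\sum_k\pi_kS_1(-t_k)$ with real coefficients and $t_k\ge0$. Assume first that

$$\pi_*=\sum_k\pi_k\ne0,\qquad \pi_\lambda=\sum_k\pi_ke^{-\lambda t_k}=\mathbb E[M_1\xi]\ne0.$$

Choose $\mathcal F=1$ and $\mathcal G(s)=\operatorname{diag}\big(\pi_*^{-1}\sum_k\pi_ke^{-st_k},1,\dots,1\big)$. For $v=(\pi_*,b,0,\dots,0)^T$ with $b\in\mathbb R$,

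$$v^Tw(0)=\xi+bS_2(0),\qquad \mathcal G(\lambda)^Tv=(\pi_\lambda,b,0,\dots,0)^T.$$

Let $f(z)=-\frac12|z|^2+\alpha\psi(v^Tz)$, where $\psi$ is $\sin$ or $\cos$. For small $\alpha$ this map satisfies Assumption 2.1. By Theorem 4.1 and the implicit function theorem, it has an operating point $\vartheta_\alpha$ that tends to $0$ with $\alpha$. At that point (17) says that

$$B=J\mathcal G(\lambda)=-\mathcal G(\lambda)^T\mathcal G(\lambda)+\alpha\,\mathbb E\big[M\psi'(v^T\vartheta_\alpha+v^Tw)\big]\,v^T\mathcal G(\lambda).$$

Since $B$ is symmetric, so is the last term. Compare its $(1,2)$ and $(2,1)$ entries, divide by $\alpha$, and let $\alpha\to0$. Combining the two choices of $\psi$ and using independence of the channels, we get

$$b\,\mathbb E[M_1e^{\mathrm i\xi}]\,\mathbb E[e^{\mathrm ibS_2}]=\pi_\lambda\,\mathbb E[e^{\mathrm i\xi}]\,\mathbb E[M_2e^{\mathrm ibS_2}].$$

Divide by $b$ and let $b\to0$. Since $\mathbb EM_2=0$, $\mathbb E[M_2S_2]=1$ and $M_1=S_1/\mathbb ES_1^2$,

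$$\mathbb E[S_1(0)e^{\mathrm i\xi}]=\mathrm i\,\mathbb E[S_1(0)\xi]\,\mathbb E[e^{\mathrm i\xi}].\tag{22}$$

By continuity, (22) holds for all coefficients $\pi_k$.

**Step 3. Identify the process.**

Put $\Phi(\xi)=\exp(\frac12\mathbb E\xi^2)\,\mathbb E[e^{\mathrm i\xi}]$. By (22), the derivative of $\Phi(\xi+bS_1(0))$ with respect to $b$ vanishes identically. Hence deleting a term at time $0$ does not change $\Phi$. By stationarity, neither does a time shift.

We can therefore shift the most recent sample in $\xi$ to time $0$, delete it, and repeat. This gives $\Phi(\xi)=\Phi(0)=1$, so $S_1$ is a Gaussian process. Its correlation is $e^{-\lambda|t|}$ by (13). The same argument applies to every channel, and we obtain the following.

**Theorem 5.1.** *Let $n\ge2$, and let the scheme be standard and of OU type. The following are equivalent:*

1. *For every plant satisfying (21) and every map satisfying Assumption 2.1, every operating point has the Newton gain (17).*
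2. *The $S_i$ are Gaussian OU processes with common correlation $e^{-\lambda|t|}$.*

*In that case, for each such plant and map, the operating point exists, is unique, and lies within $(c_2/c_1)\mathbb E|w|$ of the maximizer of $f$.*

## 6. Example

We evaluate the formulas for the Hessian and perturbation parameters used in the simulation of Liu and Krstić (2014), with the sign of the Hessian reversed for maximization:

$$H=-\begin{bmatrix}2&2\\2&4\end{bmatrix},\qquad q_1=q_2=40,\qquad\varepsilon_1=0.25,\qquad\varepsilon_2=0.01.$$

Insert a common input delay $D$. By Theorem 3.1, the average system is stable if and only if $\beta_1\beta_2>1/2$. For small $D$, (11) gives

$$\ln(\beta_1\beta_2)\approx-1600\,(4+100)\,D.$$

Stability is therefore lost at $D\approx4.2\times10^{-6}$, whatever the gains. This is about one third of the correlation time $2\varepsilon_2/q_2^2$ of $\sin\eta_2$.

With the three-level scheme (16), the same plant gives $L=e^{\lambda D}I$. The average system is stable for every delay and every Hessian. The Hessian estimate is, however, attenuated by $e^{-2\lambda D}$, so in practice $\lambda D$ should be moderate.

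## 7. Conclusions

For multi-input Wiener–Hammerstein plants, stationary ergodic signals and symmetric Hessian demodulation, we have determined when the average Newton algorithm keeps its Hessian-independent rate. On quadratic maps, OU cross-correlations with a common bandwidth are necessary and sufficient. They can be realized by bounded smooth random perturbations, but not by periodic ones or by the sine-of-OU scheme. Among standard schemes, exact cancellation for all maps satisfying Assumption 2.1 singles out the Gaussian OU process. Nonsymmetric Hessian demodulators, plants without the cascade structure, and quantitative bounds on $\mu$ remain to be studied.

## Appendix A. Stochastic averaging with plant memory

Let $\bar X$ solve the average system on $[0,T]$ with $\bar X(0)=X(0)$. We prove that

$$\sup_{0\le t\le T/\mu}|X(t)-\bar X(\mu t)|\to0\quad\text{a.s. as }\mu\to0.\tag{A.1}$$

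The argument is the usual ergodic averaging argument (see Liu & Krstić, 2010), with an additional term for the memory of the plant.

Let $\mathcal K$ be a closed ball containing the unit neighborhood of $\bar X([0,T])$. Constants $C$ below do not depend on $\mu$. Write (5) as

$$\dot X=\mu\big[b(X,t)+e(t)\big],$$

where $b$ is obtained by replacing $y(t)$ with $y^{\hat\theta(t)}(t)$. The average vector field is $\bar b(x)=\mathbb E\,b(x,0)$.

Put $\omega(t)=1+|M(t)|+|N(t)|$. Since $|\nabla f(z)|\le C(1+|z|)$, both $|b(\cdot,t)|$ and its Lipschitz constant on $\mathcal K$ are bounded by

$$\ell(t)=C\omega(t)\Big(1+\int|F|(dr)\,|w(t-r)|^2\Big).$$

By Assumption 2.2, this process is stationary, ergodic and integrable. The same bound holds for the full right-hand side as a functional of the past of $X$ in the supremum norm. Picard iteration therefore gives a unique solution up to its exit from $\mathcal K$.

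Until that exit, $|\dot{\hat\theta}|\le C\mu$, so $|\hat\theta(t-r)-\hat\theta(t)|\le C\min(1,\mu r)$. Hence $|e(t)|\le e_\mu(t)$, where

$$e_\mu(t)=C\omega(t)\iint|F|(dr)\,|G|(du)\,\min\{1,\mu(r+u)\}\,\big(1+|w(t-r)|\big).$$

The process $e_\mu$ is stationary, ergodic and nondecreasing in $\mu$. By dominated convergence, $\mathbb Ee_\mu\to0$. For each integer $k\ge1$, Birkhoff's theorem gives

$$\limsup_{\mu\to0}\ \mu\int_0^{T/\mu}e_\mu\,dt\le T\,\mathbb Ee_{1/k}\quad\text{a.s.}$$

The left-hand side is therefore zero almost surely.

Next put

$$\Delta_\mu=\sup_{t\le T/\mu}\Big|\mu\int_0^t\big[b(\bar X(\mu s),s)-\bar b(\bar X(\mu s))\big]ds\Big|.$$

If $\bar X$ is replaced by a step function, this quantity tends to zero almost surely by Birkhoff's theorem. Choose step functions with values in $\mathcal K$ that are uniformly within $1/k$ of $\bar X$. The replacement changes $\Delta_\mu$ by at most $(\mu/k)\int_0^{T/\mu}(\ell+\mathbb E\ell)\,dt$, which tends to $2T\,\mathbb E\ell/k$. Hence $\Delta_\mu\to0$ almost surely.

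Up to the earlier of $T/\mu$ and the exit time from $\mathcal K$, Gronwall's inequality gives

$$|X(t)-\bar X(\mu t)|\le\Big(\Delta_\mu+\mu\int_0^{T/\mu}e_\mu\,ds\Big)\exp\Big(\mu\int_0^{T/\mu}\ell\,ds\Big).$$

The right-hand side tends to zero almost surely. For small $\mu$ the solution therefore stays in $\mathcal K$ until time $T/\mu$, which proves (A.1).

Under the hypotheses of Theorem 2.1, linearization gives $r_0,c_0>0$ such that

$$|\bar X(t)-X^e|\le c_0|X(0)-X^e|e^{-\gamma't}\qquad(t\ge0)$$

whenever $|X(0)-X^e|<r_0$. Applying (A.1) with $T=1,2,\dots$ proves Theorem 2.1.

## References

Ariyur, K. B., & Krstić, M. (2003). *Real-time optimization by extremum-seeking control*. Wiley.

Billings, S. A., & Fakhouri, S. Y. (1978). Identification of a class of nonlinear systems using correlation analysis. *Proceedings of the IEE*, 125, 691–697.

Frobenius, G. (1897). Über die Darstellung der endlichen Gruppen durch lineare Substitutionen. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 994–1015.

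Ghaffari, A., Krstić, M., & Nešić, D. (2012). Multivariable Newton-based extremum seeking. *Automatica*, 48, 1759–1767.

Jbara, A., Fridman, E., & Yang, X. (2026). Extremum seeking of static maps in the presence of unknown large time-varying delays. arXiv:2604.04754.

Krstić, M., & Wang, H.-H. (2000). Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36, 595–601.

Lee, Y. W., & Schetzen, M. (1965). Measurement of the Wiener kernels of a non-linear system by cross-correlation. *International Journal of Control*, 2, 237–254.

Liu, S.-J., & Krstić, M. (2010). Stochastic averaging in continuous time and its applications to extremum seeking. *IEEE Transactions on Automatic Control*, 55, 2235–2250.

Liu, S.-J., & Krstić, M. (2014). Newton-based stochastic extremum seeking. *Automatica*, 50, 952–961.

Moase, W. H., & Manzie, C. (2012). Fast extremum-seeking for Wiener–Hammerstein plants. *Automatica*, 48, 2433–2443.

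Moase, W. H., Manzie, C., & Brear, M. J. (2010). Newton-like extremum-seeking for the control of thermoacoustic instability. *IEEE Transactions on Automatic Control*, 55, 2094–2105.

Nešić, D., Tan, Y., Moase, W. H., & Manzie, C. (2010). A unifying approach to extremum seeking: adaptive schemes based on estimation of derivatives. In *Proceedings of the 49th IEEE Conference on Decision and Control*.

Oliveira, T. R., Krstić, M., & Tsubakino, D. (2017). Extremum seeking for static maps with delays. *IEEE Transactions on Automatic Control*, 62, 1911–1926.

Palacios Roman, J. J., van Berkel, M., Heemels, W. P. M. H., & van Keulen, T. (2025). Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting. *IEEE Control Systems Letters*, 9, 2993–2998.

Silva, P. C. S., Pellanda, P. C., & Oliveira, T. R. (2025). Multivariable stochastic Newton-based extremum seeking with delays. arXiv:2502.00861.

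Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.
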